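\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mn}{\C^{n\times n}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dbar}{\overline{\mathcal{D}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diagm}{diagm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Spectral Nearness Problems\\ Whose Solution Does Not Depend on the Norm}
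\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed set of matrices has the \emph{weak UUM property} if every input has a
nearest point in the set that is optimal in all unitarily invariant norms at
once. We determine all the closed similarity-invariant subsets of $\Mn$ with
this property, without any regularity assumption. Apart from the shifted rank
varieties and one exception for $n=2$, they are the sets for which each
component of the complement is obtained in one of two ways: by confining the
trace to a planar domain, or by prescribing the number of eigenvalues in
disjoint domains, with simplicity required in some of them. It follows that
asking for two or more eigenvalues in a proper closed region always gives a
norm-dependent problem. For irreducible varieties, such as the closures of
Jordan strata, we show that either every input has a norm-independent nearest
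point or almost no input does.
\end{abstract}

\tableofcontents

\section{Introduction}

Before looking for the matrix of a closed set $\E\subseteq\Mn$ that is nearest
to $A$, one has to pick a norm, and the answer usually changes with it. Once in
a while it does not, and one matrix of $\E$ is nearest to $A$ in every unitarily
invariant norm. Following \citet{NP26}, we call such a matrix a
\emph{unitarily-universal minimizer} (for short, a universal minimizer), and we
say that $\E$ has the \emph{weak UUM property} if every input has one. Here are
four target sets with this property.
\begin{itemize}
\item The matrices of rank at most $r$, by truncation of the singular value
decomposition (SVD) \citep{Mirsky60}.
\item The matrices of trace zero, by subtraction of a multiple of the identity
\citep{Zietak96}.
\item The matrices with an eigenvalue in a given closed region. The distance to
instability \citep{VanLoan85} is the main example; see
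\citet[Theorem~4.6]{NP26} for a general region.
\item The matrices with a multiple eigenvalue. This is Wilkinson's problem,
which is solved by the first coalescence of two components of the
pseudospectrum \citep{AB05,ABBO11}.
\end{itemize}
All four sets are invariant under every similarity $X\mapsto SXS^{-1}$. So are
the target sets of many harder problems: weakly stable matrices, nilpotent
matrices, matrices with prescribed eigenvalues, and closures of Jordan strata.
Which similarity-invariant sets have the weak UUM property? This article gives
the complete list.

The closest earlier work is that of \citet{NP26}, who characterize the property
for real affine subspaces (their Theorem~2.20) and for sets invariant under
unitary equivalence (their Theorem~3.10). We take from them the idea of testing
a Frobenius-nearest point against the Schatten $4$-norm. For sets of vectors,
related characterizations lead to bisubmodular polyhedra \citep{KS16,SU22}.
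\citet{Wang26} reduces nearness problems to vector problems when the target set
is invariant under a suitable compact group. Our sets are in general neither
convex nor smooth, and the similarity group does not act by isometries, so these
results do not apply. The lack of isometry is in fact our main tool: an
invariant set with the weak UUM property has it with respect to \emph{every}
inner product on $\C^n$.

The new results are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} classifies the closed similarity-invariant sets
with the weak UUM property. Its sufficiency part is a modest extension of the
four results above. The necessity part shows that there is no fifth mechanism.
\item Corollary~\ref{cor:rankone} identifies the similarity-invariant sets for
which the spectral and Frobenius distances coincide. Each of these distances can
be read off the pseudospectra of the input.
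\item Corollary~\ref{cor:count} shows that asking for at least $k$ eigenvalues
in a proper closed region is a norm-independent problem only for $k=1$.
\item Theorem~\ref{thm:variety} is an all-or-nothing law for irreducible
varieties. Outside a short list, almost no input has a universal minimizer.
\end{itemize}

In the rest of the introduction we fix the notation and state the
classification. Section~\ref{sec:normal} describes the normal cones of the sets
in question, and Section~\ref{sec:suff} proves sufficiency. Necessity occupies
Section~\ref{sec:higher}, on optimal perturbations of rank at least two, and
Section~\ref{sec:one}, on the remaining cases. We apply the results to specific
problems in Section~\ref{sec:appl} and conclude in Section~\ref{sec:conc}.

\subsection{Universal minimizers}

Throughout, $n\geq2$ and $\Mn$ carries the real inner product
$\langle A,B\rangle=\Re\tr(A^*B)$. Singular values are ordered as
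$\sigma_1\geq\dots\geq\sigma_n$, with $\sigma_{n+1}:=0$, and
$\|\cdot\|_{(k)}=\sigma_1+\dots+\sigma_k$ is the $k$-th Ky Fan norm. We
normalize unitarily invariant norms so that $\|\Delta\|_2\leq\|\Delta\|$, with
equality when $\Delta$ has rank one. A matrix is \emph{scalar} if it lies in
$\C I$. We write $\mathcal{R}_{\leq r}$ for the matrices of rank at most $r$ and
$\Dbar$ for the matrices with a multiple eigenvalue.

An \emph{invariant set} is a nonempty closed subset of $\Mn$ that is invariant
under similarity. A \emph{projection} of $A$ is a point of $\E$ nearest to $A$
in the Frobenius norm.

\begin{theorem}[{\citealp[Theorem~2.14]{NP26}}]\label{thm:NP}
Let $\E$ have the weak UUM property. Then every projection $X$ of a matrix $A$
is a universal minimizer, and the singular values of $A-X$ do not depend on the
choice of $X$.
\end{theorem}

The property can be checked on one component of the complement at a time.

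\begin{lemma}\label{lem:component}
Let $\E$ be nonempty and closed, let $\G$ be a connected component of
$\Mn\setminus\E$, and let $A\in\G$. In every norm, the points nearest to $A$ in
$\E$ and in $\Mn\setminus\G$ are the same. If $\E$ is invariant, so is
$\Mn\setminus\G$.
\end{lemma}
\begin{proof}
The points of $\Mn\setminus\G$ nearest to $A$ lie in $\partial\G$, and
$\partial\G\subseteq\E\subseteq\Mn\setminus\G$. The last claim holds because
$GL_n(\C)$ is connected.
\end{proof}

\subsection{The classification}

A \emph{domain} is a nonempty connected open subset of $\C$. Eigenvalues are
counted with algebraic multiplicity.

\begin{definition}\label{def:cells}
A \emph{trace cell} is a set $\{X:\tr X\in G\}$, where $G$ is a domain.

A \emph{spectral cell} is specified by pairwise disjoint domains
$G_1,\dots,G_p$, positive integers $k_1,\dots,k_p$ with sum $n$, and a subset
$J\subseteq\{1,\dots,p\}$. It consists of the matrices that have exactly $k_j$
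eigenvalues in $G_j$ for every $j$, and whose eigenvalues in $G_j$ are simple
for every $j\in J$.
\end{definition}

Cells of both kinds are open and connected.

\begin{theorem}\label{thm:main}
An invariant set $\E\subseteq\Mn$ has the weak UUM property if and only if one
of the following holds:
\begin{itemize}
\item[(a)] $\E=\lambda I+\mathcal{R}_{\leq r}$ for some $\lambda\in\C$ and
$0\leq r\leq n-2$;
\item[(b)] $n=2$ and $\E=\C I$;
\item[(c)] every connected component of $\Mn\setminus\E$ is a trace cell or a
spectral cell.
\end{itemize}
\end{theorem}

\begin{example}
The matrices with an eigenvalue in a closed set $\Omega$ fall under (c): the
$G_j$ are components of $\C\setminus\Omega$ and $J=\varnothing$. This includes
$\lambda I+\mathcal{R}_{\leq n-1}$. The complement of $\Dbar$ is the spectral
cell with $G_1=\C$ and $J=\{1\}$. The two kinds of cells can also occur
together. If $\E$ consists of the matrices that satisfy $\Re\tr X\leq0$ and are
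not Hurwitz stable, then its complement has one component of each kind.
\end{example}

\section{Normal cones of invariant sets}\label{sec:normal}

\subsection{General properties}

For a closed set $\E$ and $X\in\E$, let $\N_X$ be the set of matrices $M$ for
which there is a constant $C>0$ such that
\begin{equation}\label{eq:prox}
\Re\tr\bigl(M(Y-X)\bigr)\leq C\|Y-X\|_F^2\qquad\text{for all }Y\in\E .
\end{equation}
It is equivalent to require this only for $Y$ near $X$. The matrices $M^*$ are
the proximal normals to $\E$ at $X$ \citep[Chapter~6]{RW98}. We work with their
conjugate transposes, which behave better under similarity.

\begin{lemma}\label{lem:basic}
The set $\N_X$ is a convex cone with the following properties.
\begin{enumerate}
\item If $X$ locally minimizes over $\E$ a function $f$ that is $C^2$ near $X$,
then $-\nabla f(X)^*\in\N_X$.
\item If $X$ is a projection of $A$, then $(A-X)^*\in\N_X$. Conversely, if
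$M\in\N_X$, then $X$ is the unique projection of $X+tM^*$ for all small $t>0$.
\item If near $X$ the set $\E$ is contained in a complex submanifold
$\mathcal{M}$, then $\N_X$ contains the conormal space
$\{M:\tr(MT)=0\text{ for all }T\in T_X\mathcal{M}\}$. Equality holds if
$\E=\mathcal{M}$ near $X$.
\item If $\E$ is invariant, then $\N_{SXS^{-1}}=S\N_XS^{-1}$, and every
$M\in\N_X$ commutes with $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convexity is clear from \eqref{eq:prox}. Items 1 and 3 follow from Taylor's
formula. For item 2, expand $\|X+tM^*-Y\|_F^2$; in the converse, any $t$ with
$2tC<1$ works. The first part of item 4 holds because similarity preserves the
trace and changes norms by a bounded factor. Finally, taking
$Y=e^{tZ}Xe^{-tZ}$ in \eqref{eq:prox} gives $\Re\tr((XM-MX)Z)=0$ for all $Z$.
\end{proof}

Let $g(X)$ be the largest geometric multiplicity of an eigenvalue of $X$. Since
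$\mathcal{R}_{\leq n-g}$ has complex codimension $g^2$,
\begin{equation}\label{eq:derog}
\{X:g(X)\geq g\}=\C I+\mathcal{R}_{\leq n-g}
\quad\text{is closed and has codimension at least }g^2-1 .
\end{equation}

\begin{lemma}\label{lem:rankonecone}
Let $\E$ be invariant. If all the elements of $\N_X$ have rank at most one, then
$\N_X$ lies in a complex subspace of dimension at most $g(X)$.
\end{lemma}
\begin{proof}
The sum of two rank-one matrices has rank at most one only if they share their
range or their row space. It follows that the nonzero elements $vu^*$ of $\N_X$
all have the same range, or all have the same row space. Since $vu^*$ commutes
with $X$, the vectors $v$ and $u$ are right and left eigenvectors for one
eigenvalue. Fixing either of them confines the other to an eigenspace.
\end{proof}

\subsection{The cubic condition}

If $X$ is a universal minimizer for $A$, then it minimizes the fourth power of
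the Schatten $4$-distance from $A$. Item 1 of Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:cubic}
MM^*M\in\N_X,\qquad\text{where }M=(A-X)^* .
\end{equation}
This observation is due to \citet[Theorem~2.20 and Remark~2.22]{NP26}.

We call a point $X$ of an invariant set \emph{cubic} if, for every $Y$ similar
to $X$, the cone $\N_Y$ is closed under $M\mapsto MM^*M$. By
Theorem~\ref{thm:NP} and item 2 of Lemma~\ref{lem:basic}, all the points of an
invariant set with the weak UUM property are cubic.

If $X$ is cubic, we can apply the definition at $SXS^{-1}$ and conjugate back.
With $P=S^*S$ we obtain
\begin{equation}\label{eq:allP}
M\in\N_X\ \Longrightarrow\ MP^{-1}M^*PM\in\N_X\qquad\text{for every }P\succ0 .
\end{equation}
We shall let $P$ degenerate. For orthonormal vectors $x,y$ put
$P_t=t^{-1}xx^*+t\,yy^*+(I-xx^*-yy^*)$. For every matrix $Z$,
\begin{equation}\label{eq:limit}
t^{-2}P_t^{-1}ZP_t\to(x^*Zy)\,xy^*\qquad\text{as }t\to\infty .
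\end{equation}

\begin{lemma}\label{lem:structure}
Let $X$ be a cubic point and let $M\in\N_X$ be nonscalar.
\begin{enumerate}
\item There is $\lambda\in\C$ such that $XM=MX=\lambda M$.
\item If $2\leq\rank M<n$, then $MZM\in\N_X$ for every $Z\in\Mn$.
\item If $M$ is invertible, then $X$ is scalar and $\N_X$ contains all the
matrices of trace $c$, for some $c\in\C$. If $\tr M\neq0$, we can take $c\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:allP}, \eqref{eq:limit} and scaling,
\begin{equation}\label{eq:L}
L(x,y):=\overline{(y^*Mx)}\;Mx\,y^*M\in\overline{\N_X}
\qquad\text{whenever }y^*x=0 .
\end{equation}
\begin{enumerate}
\item If $Mx\notin\C x$, choose $y\perp x$ with $y^*Mx\neq0$. Then $L(x,y)$ has
rank one and commutes with $X$, so $Mx$ is an eigenvector of $X$. Such vectors
$x$ are dense, because $M$ is nonscalar. Hence every nonzero vector of
$\range M$ is an eigenvector of $X$, and $XM=\lambda M$ for some $\lambda$.

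\item Write $M=VU^*$ with $U,V\in\C^{n\times k}$ and $k=\rank M$. We must show
that the convex cone $\mathcal{K}=\{Y\in\C^{k\times k}:VYU^*\in\N_X\}$ is the
whole space. It suffices to show this for $\overline{\mathcal{K}}$.

The matrices in \eqref{eq:allP} have the form $VYU^*$. So the limit
\eqref{eq:L} shows that $\overline{(b^*a)}\,ab^*\in\overline{\mathcal{K}}$ for
$a=U^*x$ and $b=V^*y$. The vectors $y$ that are not orthogonal to $\ker M$ are
dense. For such $y$ we can achieve $y^*x=0$ without changing $a$, by adding to
$x$ an element of $\ker M$. Thus the pairs $(a,b)$ that occur are dense in
$\C^k\times\C^k$. It follows that $ab^*\in\overline{\mathcal{K}}$ whenever
$b^*a>0$, and by a limit whenever $b^*a=0$. Sums of the latter matrices fill the
hyperplane $\mathfrak{sl}_k$ of traceless matrices, so
$\mathfrak{sl}_k\subseteq\overline{\mathcal{K}}$.

By continuity, $V\overline{\mathcal{K}}U^*$ is also closed under the maps in
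\eqref{eq:allP}. We may therefore repeat the argument for $(VY_0)U^*$, where
$Y_0\in\mathfrak{sl}_k$ is invertible. This gives
$Y_0\,\mathfrak{sl}_k\subseteq\overline{\mathcal{K}}$. The two hyperplanes are
distinct, because $Y_0$ is nonscalar, so their sum is $\C^{k\times k}$.

\item By item 1, $X$ is scalar, so $\N_X$ is invariant under similarity. By
\eqref{eq:limit} with $Z=M$, its closure contains a nilpotent matrix of rank
one. It therefore contains all of them, and hence $\mathfrak{sl}_n$.
Consequently $M'+\mathfrak{sl}_n\subseteq\N_X$ for every $M'$ in the relative
interior of $\N_X$, and we can choose $M'$ arbitrarily close to $M$.\qedhere
\end{enumerate}
\end{proof}

The next notion will single out the sets in case (a) of Theorem~\ref{thm:main}.

\begin{definition}
A matrix with SVD $\sum_i\sigma_iu_iv_i^*$ is \emph{twisted} if
$\sigma_1>\sigma_2>\sigma_3$ and the complex numbers $u_1^*v_1$, $u_2^*v_2$ are
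linearly independent over $\R$.
\end{definition}

Twisted matrices form an open set, which is closed under conjugate
transposition.

\begin{lemma}\label{lem:twist}
Let $X$ be a cubic point. Let $M\in\N_X$ be nonscalar, with $\rank M\geq2$ and
$M^2\neq0$. If $n=2$, assume also that $\tr M\neq0$. Then $\N_X$ contains a
twisted matrix.
\end{lemma}
\begin{proof}
If $M$ is invertible, use item 3 of Lemma~\ref{lem:structure}: a generic
diagonal matrix of trace $c$ is twisted, unless $n=2$ and $c=0$.

Otherwise, the spaces $\range M^*$ and $\range M$ are not orthogonal, because
$M^2\neq0$. Their principal vectors give orthonormal pairs
$x_1,x_2\in\range M^*$ and $y_1,y_2\in\range M$ with
$x_i^*y_j=c_i\delta_{ij}$, $c_1>0$ and $c_2\geq0$. Put
$x_\pm=(x_1\pm x_2)/\sqrt2$ and $y_\pm=(y_1\pm y_2)/\sqrt2$. Then
$x_+^*y_+=x_-^*y_->0$, so $2y_+x_+^*+\mathrm{i}\,y_-x_-^*$ is twisted. It lies
in $\N_X$ by item 2 of Lemma~\ref{lem:structure}.
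\end{proof}

The assumption $M^2\neq0$ will be removed by a dimension count.

\begin{lemma}\label{lem:count}
Let $k\geq1$. The pairs $(X,M)$ such that $\rank M=k$, $M^2=0$ and
$XM=MX=\lambda M$ for some $\lambda$ form a constructible set of complex
dimension at most $n^2-k^2+1$.
\end{lemma}
\begin{proof}
The square-zero matrices of rank $k$, if there are any, depend on $2k(n-k)$
parameters. Given $M$, the matrix $X-\lambda I$ induces a linear map from
$\C^n/\range M$ to $\ker M$, which depends on $(n-k)^2$ parameters. One more
parameter accounts for $\lambda$.
\end{proof}

\section{Problems with a universal solution}\label{sec:suff}

We begin with spectral cells. Recall that the closed pseudospectrum
$\Lambda_\varepsilon(A)$ is the set of eigenvalues of the matrices $A-\Delta$
with $\|\Delta\|_2\leq\varepsilon$, and that perturbations of rank at most one
already produce all its points \citep{TE05}. For the complement of $\Dbar$, the
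next result is due to \citet{AB05}. In a general cell some eigenvalues may
coalesce while others may not, so we give a direct proof.

\begin{proposition}\label{prop:cell}
Let $\G\neq\Mn$ be a spectral cell and let $A\in\G$. In every unitarily
invariant norm, the distance from $A$ to $\Mn\setminus\G$ is the smallest
$\varepsilon$ for which one of the following conditions fails:
\begin{itemize}
\item[(i)] $\Lambda_\varepsilon(A)\subseteq G_1\cup\dots\cup G_p$;
\item[(ii)] for every $j\in J$, the eigenvalues of $A$ in $G_j$ lie in pairwise
distinct components of $\Lambda_\varepsilon(A)$.
\end{itemize}
One perturbation of rank one attains the distance in all these norms.
\end{proposition}
\begin{proof}
Fix $\varepsilon>0$. Let $\mathcal{B}=\{\Delta:\|\Delta\|_2\leq\varepsilon\}$
and $\mathcal{B}_1=\mathcal{B}\cap\mathcal{R}_{\leq1}$. If (i) and (ii) hold,
then $A-\mathcal{B}\subseteq\G$, by continuity of the eigenvalues of
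$A-t\Delta$ for $0\leq t\leq1$. We show that $A-\mathcal{B}_1\subseteq\G$
implies (i) and (ii). The three statements are then equivalent, which proves the
proposition for the spectral norm. A spectral-norm minimizer with a rank-one
perturbation is universal, by our normalization of the norms.

Assume that $A-\mathcal{B}_1\subseteq\G$. Then (i) is clear. Fix $j\in J$. The
set $\mathcal{B}_1$ is contractible, so the simple eigenvalues of $A-\Delta$ in
$G_j$ can be labelled as continuous functions $\lambda_1,\dots,\lambda_{k_j}$ of
$\Delta\in\mathcal{B}_1$. Their images are compact and cover
$\Lambda_\varepsilon(A)\cap G_j$. To prove (ii), it suffices to show that these
images are disjoint. For $z\in G_j$, the set
\[
\mathcal{S}_z=\{\Delta\in\mathcal{B}_1:\det(A-zI-\Delta)=0\}
\]
is the disjoint union of the closed sets $\lambda_i^{-1}(z)$. So it suffices to
show that $\mathcal{S}_z$ is connected.

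If $z$ is an eigenvalue of $A$, then $\mathcal{S}_z$ is star-shaped about $0$,
because $t\mapsto\det(A-zI-t\Delta)$ is affine for $\Delta\in\mathcal{B}_1$.
Otherwise put $R=(A-zI)^{-1}$, so that
\[
\mathcal{S}_z=\{uv^*:\|u\|_2=1,\ \|v\|_2\leq\varepsilon,\ v^*Ru=1\}.
\]
For fixed $u$, the admissible vectors $v$ form a convex set. It is nonempty
exactly when $\|Ru\|_2\geq1/\varepsilon$, and then it contains
$Ru/\|Ru\|_2^2$. It remains to connect the unit vectors $u$ that satisfy this
inequality. Let $w$ be a leading right singular vector of $R$. Write
$u=e^{\mathrm{i}\phi}\cos\theta\,w+\sin\theta\,w'$, with a unit vector
$w'\perp w$ and $0\leq\theta\leq\pi/2$. Decreasing $\theta$ to $0$ does not
decrease $\|Ru\|_2$, and we can then move $\phi$ to $0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Case (a) is the theorem of \citet{Mirsky60} on the truncated SVD, applied to
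$A-\lambda I$.

In case (b), put $A^\circ=A-\frac12(\tr A)I$. For $2\times2$ matrices, the
adjugate $\operatorname{adj}\Delta=(\tr\Delta)I-\Delta$ has the same singular
values as $\Delta$. For every $\Delta=A-\lambda I$ we have
$A^\circ=\frac12(\Delta-\operatorname{adj}\Delta)$, and so
$\|A^\circ\|\leq\|\Delta\|$.

In case (c), Lemma~\ref{lem:component} reduces us to a single cell. Spectral
cells are covered by Proposition~\ref{prop:cell}. For a trace cell, let $c$ be a
point of $\C\setminus G$ nearest to $\tr A$. Every matrix $\Delta$ satisfies
$\|\frac1n(\tr\Delta)I\|\leq\|\Delta\|$ in all unitarily invariant norms
\citep{Zietak96}. Hence $A-\frac1n(\tr A-c)I$ is a universal minimizer.
\end{proof}

\section{Optimal perturbations of higher rank}\label{sec:higher}

In this section $\E$ is an invariant set with the weak UUM property. Let
$s_1(A)\geq\dots\geq s_n(A)$ be the singular values of $\Delta=A-X$, where $X$
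is any projection of $A$. By Theorem~\ref{thm:NP}, $d_k=s_1+\dots+s_k$ is the
distance to $\E$ in the $k$-th Ky Fan norm. In particular, each $s_i$ is a
Lipschitz function.

A simple positive singular value with singular vectors $u,v$ is a smooth
function of the matrix, with gradient $uv^*$. Thus, if
$\Delta=\sum_is_iu_iv_i^*$ and $s_1>s_2>s_3$, then
\begin{equation}\label{eq:super}
d_k(A+E)\leq\|\Delta+E\|_{(k)}
=d_k(A)+\sum_{i\leq k}\langle u_iv_i^*,E\rangle+o(\|E\|_F),\qquad k=1,2.
\end{equation}

If $\Delta$ is nonscalar, Lemma~\ref{lem:structure} gives a unique $\lambda$
such that
\[
(X-\lambda I)\Delta^*=\Delta^*(X-\lambda I)=0 .
\]
We call $\lambda$ the \emph{active eigenvalue} of the projection. These
equations say that reduced SVDs of $X-\lambda I$ and of $\Delta$ together form a
reduced SVD of $A-\lambda I$.

\subsection{The active eigenvalue is locally constant}

\begin{lemma}\label{lem:local}
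Let $A_0$ have a unique projection $X_0$, with $A_0-X_0$ twisted and with active
eigenvalue $\lambda_0$. Assume that, for some $r$,
\begin{equation}\label{eq:model}
s_i(A)=\sigma_{r+i}(A-\lambda_0I),\qquad i=1,2,
\end{equation}
holds at $A=A_0$, and that these two singular values of $A_0-\lambda_0I$ are
simple. Then, for all $A$ near $A_0$, equation \eqref{eq:model} holds and every
projection of $A$ has active eigenvalue $\lambda_0$.
\end{lemma}
\begin{proof}
By uniqueness, the projections $X$ of $A$ tend to $X_0$ as $A\to A_0$. Hence
$\Delta=A-X$ is twisted for $A$ near $A_0$, and the active eigenvalue
$\lambda=\tr(X\Delta^*\Delta)/\|\Delta\|_F^2$ tends to $\lambda_0$. The numbers
$s_1(A)$ and $s_2(A)$ are singular values of $A-\lambda I$, so the simplicity
assumption gives
\begin{equation}\label{eq:implicit}
s_i(A)=\sigma_{r+i}(A-\lambda I),\qquad i=1,2 .
\end{equation}
The derivative of the right-hand sides with respect to $\lambda$ is the map
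$\mu\mapsto-\bigl(\Re(\mu\,u_1^*v_1),\Re(\mu\,u_2^*v_2)\bigr)$ from $\C$ to
$\R^2$. It is invertible because $\Delta$ is twisted. By the implicit function
theorem, $\lambda$ is a smooth function of $(A,s_1(A),s_2(A))$, and hence a
Lipschitz function of $A$ near $A_0$.

At almost every $A$ the functions $s_1$ and $s_2$ are differentiable. There,
\eqref{eq:super} forces $ds_i[E]=\langle u_iv_i^*,E\rangle$, whereas
\eqref{eq:implicit} gives
\[
ds_i[E]=\langle u_iv_i^*,E\rangle-\Re\bigl(d\lambda[E]\,u_i^*v_i\bigr),
\qquad i=1,2 .
\]
Therefore $d\lambda=0$ almost everywhere, and $\lambda=\lambda_0$ near $A_0$.
\end{proof}

\subsection{From one normal to the whole set}

To make Lemma~\ref{lem:local} global, we have to show that the projection cannot
jump to a different part of $\E$.

\begin{proposition}\label{prop:rank}
If some cone $\N_{X_0}$ contains a twisted matrix, then $\E$ is as in case (a)
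of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Let $M\in\N_{X_0}$ be twisted. After translating $\E$ by a scalar matrix, we may
assume that $X_0M=MX_0=0$. Then $r:=\rank X_0\leq n-2$. For small $t>0$, the
input $A_0=X_0+tM^*$ satisfies the assumptions of Lemma~\ref{lem:local} with
this $r$ and with $\lambda_0=0$.

\emph{Step 1: a connected set of inputs.} For an SVD $A=U\Sigma V^*$ put
$Q=U^*V$ and $\tau=Q_{r+1,r+1}\overline{Q_{r+2,r+2}}$. At $A_0$ we have
$\Im\tau\neq0$. Let $\mathcal{O}$ be the open set of matrices with $n$ distinct
positive singular values for which $\Im\tau$ is nonzero and has the same sign as
at $A_0$.

The pairs $(U,V)$ with $\tau\neq0$ form a connected set, because each equation
$Q_{jj}=0$ defines a closed submanifold of real codimension two. Rotating the
phase of column $r+2$ of $U$ identifies this set with the product of the circle
of values of $\arg\tau$ and the set $\{\tau>0\}$. So the part on which
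$\arg\tau$ lies in an open half-circle is connected too. Hence $\mathcal{O}$ is
connected. If $\sigma_{r+2}(A)=0$, this rotation does not change $A$, and
therefore
\begin{equation}\label{eq:closure}
\mathcal{R}_{\leq r+1}\subseteq\overline{\mathcal{O}} .
\end{equation}

\emph{Step 2: continuation.} Let $\mathcal{O}_0$ be the set of
$A\in\mathcal{O}$ that satisfy \eqref{eq:model} and have a projection with
active eigenvalue $0$. It is relatively closed in $\mathcal{O}$, and its
interior is nonempty by Lemma~\ref{lem:local}. We claim that this interior is
all of $\mathcal{O}$. If not, there is an open Frobenius ball
$\mathcal{B}\subseteq\mathcal{O}_0$ with a boundary point $A\in\mathcal{O}_0$
that is not interior to $\mathcal{O}_0$. Let $N$ be a normal vector to
$\partial\mathcal{B}$ at $A$.

Let $X=A-\Delta$ be a projection with active eigenvalue $0$. Then
$\Delta=\sum_is_iu_iv_i^*$ is a partial sum of the SVD of $A$, and it is twisted
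by the definition of $\mathcal{O}$. Let $X'=A-\Delta'$ be any projection of $A$.
Write $\Delta'=\sum_is_iu_i'v_i'^*$, and let $\lambda'$ be its active
eigenvalue.

For $k=1,2$, the function $d_k$ agrees on $\overline{\mathcal{B}}$ with
$\sum_{i\leq k}\sigma_{r+i}$, whose gradient at $A$ is
$\sum_{i\leq k}u_iv_i^*$. Comparing this with \eqref{eq:super} for $\Delta'$, we
find that $\sum_{i\leq k}\langle u_iv_i^*-u_i'v_i'^*,E\rangle\leq0$ for all
directions $E$ that point into $\mathcal{B}$. These directions fill an open
half-space, so
\[
u_iv_i^*-u_i'v_i'^*=\gamma_iN\qquad\text{with }\gamma_i\in\R,\quad i=1,2 .
\]
Since $u_i^*Av_i=s_i=u_i'^*(A-\lambda'I)v_i'$, it follows that
\[
\gamma_i\tr\bigl(N^*(A-\lambda'I)\bigr)
=u_i^*(A-\lambda'I)v_i-s_i=-\lambda'\,u_i^*v_i,\qquad i=1,2 .
\]
The two left-hand sides are linearly dependent over $\R$. As $\Delta$ is
twisted, this forces $\lambda'=0$. So $\Delta$ and $\Delta'$ are partial sums of
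the SVD of $A$ with the same singular values. The singular values of $A$ are
distinct, and hence $\Delta'=\Delta$. The projection of $A$ is thus unique, and
Lemma~\ref{lem:local} shows that $A$ is interior to $\mathcal{O}_0$. This
contradiction proves the claim.

\emph{Step 3: identification of $\E$.} By Step 2, \eqref{eq:closure} and
continuity, the spectral distance from $A$ to $\E$ equals $\sigma_{r+1}(A)$ for
every $A\in\mathcal{R}_{\leq r+1}$. In particular,
$\mathcal{R}_{\leq r}\subseteq\E$. Suppose that some $Y\in\E$ has rank greater
than $r$, and let $Y=\sum_i\sigma_ix_iy_i^*$ be an SVD. For $t>\sigma_1$, the
matrix $A=t\sum_{i\leq r+1}x_iy_i^*$ satisfies $\|A-Y\|_2<t=\sigma_{r+1}(A)$,
which is impossible. Hence $\E=\mathcal{R}_{\leq r}$.
\end{proof}

\begin{proposition}\label{prop:tri}
If $\E$ is not as in case (a) or (b) of Theorem~\ref{thm:main}, then every
element of every cone $\N_X$ is scalar or has rank one.
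\end{proposition}
\begin{proof}
By Proposition~\ref{prop:rank}, no cone $\N_X$ contains a twisted matrix.
Suppose that some $M\in\N_X$ is nonscalar and has rank at least two. By
\eqref{eq:limit}, after a similarity we may assume that
$\sigma_1(M)>\sigma_2(M)$. So the open set
$\mathcal{U}=\{A:s_1(A)>s_2(A)>0\}$ is nonempty.

Let $n\geq3$. By Lemma~\ref{lem:twist}, every projection $X$ of an input
$A\in\mathcal{U}$ satisfies $(A-X)^2=0$. By Lemmas~\ref{lem:structure}
and~\ref{lem:count}, $\mathcal{U}$ then lies in the image under
$(X,M)\mapsto X+M^*$ of a semialgebraic set of real dimension at most
$2(n^2-3)$. This is impossible for a nonempty open set.

Let $n=2$. By Lemmas~\ref{lem:structure} and~\ref{lem:twist}, every projection
$X$ of an input $A\in\mathcal{U}$ is scalar and satisfies $\tr(A-X)=0$. That is,
$A-X=A^\circ:=A-\frac12(\tr A)I$. By continuity of the $s_i$, the open set
$\mathcal{U}$ is relatively closed in
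\[
\mathcal{U}'=\{A:\sigma_1(A^\circ)>\sigma_2(A^\circ)>0\}.
\]
A matrix $A$ belongs to $\mathcal{U}'$ exactly when $A^\circ$ has a Schur form
$\begin{bsmallmatrix}a&b\\0&-a\end{bsmallmatrix}$ with $ab\neq0$. So
$\mathcal{U}'$ is connected and dense. Therefore $\mathcal{U}=\mathcal{U}'$, and
the Frobenius distance from every $A$ to $\E$ is $\|A^\circ\|_F$. This means
that $\E=\C I$, which we have excluded.
\end{proof}

\section{Scalar and rank-one perturbations}\label{sec:one}

The main work of this section is the following converse of
Proposition~\ref{prop:cell}.

\begin{proposition}\label{prop:converse}
Let $\E$ be an invariant set whose complement $\G$ is nonempty and connected. If
all the elements of all the cones $\N_X$ have rank at most one, then $\G$ is a
spectral cell.
\end{proposition}

We assume these hypotheses in the next two subsections.

\subsection{Matrices with distinct eigenvalues}

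Let $F$ be the set of vectors $z\in\C^n$ with distinct entries for which the
diagonal matrix $\diagm(z)$ lies in $\E$. We call a subset of $\C^n$ \emph{free}
if it does not meet the closure $\overline F$. A vector with distinct entries
lies in $\overline F$ only if it lies in $F$. For $z\in\C^n$ and $K\subseteq\C$,
let $z[i\to K]$ be the set of vectors obtained from $z$ by letting the $i$-th
entry range over $K$.

The first step is to show that eigenvalues that can be moved one at a time can
also be moved together, provided that their paths do not meet.

\begin{lemma}\label{lem:arcs}
Let $K_1,\dots,K_n\subseteq\C$ be pairwise disjoint sets, each a point or a
simple polygonal arc, and let $z\in K_1\times\dots\times K_n$. If $z[i\to K_i]$
is free for every $i$, then $K_1\times\dots\times K_n$ is free.
\end{lemma}
\begin{proof}
Enlarge the $K_i$ to pairwise disjoint, bounded, simply connected domains $D_i$
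such that the sets $z[i\to D_i]$ are still free. Let $\varphi_i$ be a conformal
map of $D_i$ onto the unit disc with $\varphi_i(z_i)=0$. Suppose that $F$ meets
$D=D_1\times\dots\times D_n$. For a large integer $q$, the function
\[
f(w)=\sum_{i=1}^n|\varphi_i(w_i)|^{2q}
\]
takes a value less than $1$ on $F\cap D$. The sets $\{f\leq c\}$ with $c<1$ are
compact, so $f$ attains its minimum over $F\cap D$ at some $w$.

Composing $f$ with the vector of eigenvalues, we obtain a smooth function near
$\diagm(w)$ that has a local minimum over $\E$ at $\diagm(w)$. Its gradient is a
diagonal matrix whose $i$-th entry vanishes only if $w_i=z_i$. By
Lemma~\ref{lem:basic}, this gradient has rank at most one. Hence
$w\in z[i\to D_i]$ for some $i$, a contradiction.
\end{proof}

For two eigenvalues, there is enough room in the plane to drop the disjointness
assumption.

\begin{lemma}\label{lem:two}
Let $z\in\C^n$ and $i\neq j$, and let $D_i\ni z_i$ and $D_j\ni z_j$ be domains.
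If $z[i\to D_i]$ and $z[j\to D_j]$ are free, then so is the set obtained from
$z$ by letting $(z_i,z_j)$ range over $D_i\times D_j$.
\end{lemma}
\begin{proof}
Assume first that $D_i$ and $D_j$ are discs, and suppose that a point $w$ of the
last set lies in $\overline F$. After shrinking the discs slightly, we may
assume that the hypothesis holds for their closures and that
$z_i,w_i\notin\partial D_j$. These conditions survive small perturbations of $z$
and $w$. We may therefore replace $w$ by a nearby point of $F$, and $z_\ell$ by
the new $w_\ell$ for $\ell\neq i,j$. Moving $z_j$ and then $z_i$ slightly, we
may also assume that $z_j$ is not an entry of $w$, and that the segment
$[z_i,w_i]$ contains neither $z_j$ nor any $w_\ell$ with $\ell\neq i$.

If $z_i$ or $w_i$ lies in $D_j$, let $K_i=[z_i,w_i]$. Otherwise, let $K_i$ be a
simple polygonal arc from $z_i$ to $w_i$ in the connected open set
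$D_i\setminus\overline{D_j}$ that avoids the other entries of $w$. In both cases
$D_j\setminus K_i$ is connected. So it contains a simple polygonal arc $K_j$
from $z_j$ to $w_j$ that avoids the other entries of $w$. With
$K_\ell=\{w_\ell\}$ for $\ell\neq i,j$, Lemma~\ref{lem:arcs} gives $w\notin F$,
a contradiction.

Now let $D_i$ be a disc and $D_j$ any domain. Join $z_j$ to a given point of
$D_j$ by a finite chain of overlapping discs in $D_j$. Apply the first case to
each disc in turn, each time moving $z_j$ into the overlap with the next disc.
This proves the lemma when $D_i$ is a disc. The same argument with a chain of
discs in $D_i$ proves it in general.
\end{proof}

\begin{lemma}\label{lem:product}
Every connected component of $\C^n\setminus\overline F$ is a product
$H_1\times\dots\times H_n$ of domains, any two of which are equal or disjoint.
\end{lemma}
\begin{proof}
For $z\notin\overline F$, let $H_i(z)$ be the largest domain containing $z_i$
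for which $z[i\to H_i(z)]$ is free. Let $z'\in z[j\to H_j(z)]$. Clearly
$H_j(z')=H_j(z)$. For $i\neq j$, Lemma~\ref{lem:two} gives
$H_i(z)\subseteq H_i(z')$, and exchanging $z$ and $z'$ gives equality.

Hence the domains $H_i(z)$ are locally constant in $z$, and so they are constant
on a component $\mathcal{C}$. This shows that
$\mathcal{C}\subseteq H_1\times\dots\times H_n$. The reverse inclusion follows
by changing one entry at a time. If $H_i\cap H_j\neq\varnothing$, the
transposition of the entries $i$ and $j$ fixes a point of $\mathcal{C}$. It
preserves $\overline F$, so it preserves $\mathcal{C}$, and $H_i=H_j$.
\end{proof}

\subsection{Matrices with multiple eigenvalues}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
By Lemma~\ref{lem:product}, the matrices whose eigenvalues can be ordered into a
vector of a given component of $\C^n\setminus\overline F$ form a spectral cell
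with $J=\varnothing$. Two such cells are equal or disjoint.

These cells cover $\G$. Indeed, let $A\in\G$ have the vector of eigenvalues $z$.
By perturbing the diagonal of a Schur form of $A$, we see that no vector near
$z$ lies in $F$. Since $\G$ is connected, it lies in a single such cell
$\mathcal{H}$, with domains $G_1,\dots,G_p$. By construction,
\[
\G=\mathcal{H}\setminus\mathcal{Z},\qquad\text{where }
\mathcal{Z}:=\mathcal{H}\cap\E\subseteq\Dbar .
\]
Let $\mathcal{D}_j$ be the relatively closed subset of $\mathcal{H}$ formed by
the matrices with a multiple eigenvalue in $G_j$. We must show that
$\mathcal{Z}$ is a union of some of the $\mathcal{D}_j$.

Let $\mathcal{D}_j^\circ$ consist of the matrices $X\in\mathcal{D}_j$ that have
$n-1$ distinct eigenvalues and $g(X)=1$. This set is dense in $\mathcal{D}_j$.
It is connected, since it is parametrized by $GL_n(\C)$ and by $n-1$ distinct
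points in prescribed domains. The characteristic polynomial is a submersion
where $g(X)=1$. So, near each point of $\mathcal{D}_j^\circ$, the set $\Dbar$ is
a smooth complex hypersurface that coincides with $\mathcal{D}_j^\circ$.

We claim that $\mathcal{Z}$ contains $\mathcal{D}_j^\circ$ or is disjoint from
it. Otherwise, some $X_0\in\mathcal{Z}\cap\mathcal{D}_j^\circ$ is a limit of
points $A\in\mathcal{D}_j^\circ\setminus\mathcal{Z}$. For $A$ close to $X_0$, a
projection $X$ of $A$ is also close to $X_0$, and so it lies in
$\mathcal{D}_j^\circ$. By Lemmas~\ref{lem:basic} and~\ref{lem:rankonecone},
$\N_X$ is exactly the conormal line of $\mathcal{D}_j^\circ$. Thus the nonzero
chord $A-X$ of this manifold is normal to it at $X$. This cannot happen when
both endpoints are close enough to $X_0$, which proves the claim.

Let $J=\{j:\mathcal{D}_j\subseteq\mathcal{Z}\}$, and suppose that
$\mathcal{Z}'=\mathcal{Z}\setminus\bigcup_{j\in J}\mathcal{D}_j$ is nonempty.
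This set is relatively open in $\E$ and meets no $\mathcal{D}_j^\circ$. Let $g$
be the least value of $g(X)$ on $\mathcal{Z}'$. By \eqref{eq:derog}, the set
$\mathcal{Z}''=\{X\in\mathcal{Z}':g(X)=g\}$ is relatively open in $\E$ as well.

The Zariski closure $\mathcal{W}$ of $\mathcal{Z}''$ has codimension greater
than $g$. For $g\geq2$ this follows from \eqref{eq:derog}. For $g=1$, the
matrices of $\mathcal{Z}''$ have at most $n-2$ distinct eigenvalues, which is a
condition of codimension two. Being Zariski dense in $\mathcal{W}$, the set
$\mathcal{Z}''$ contains a smooth point $X$ of $\mathcal{W}$. By item 3 of
Lemma~\ref{lem:basic}, $\N_X$ contains a complex subspace of dimension greater
than $g=g(X)$. This contradicts Lemma~\ref{lem:rankonecone}.
\end{proof}

\subsection{End of the classification}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $\E$ be an invariant set with the weak UUM property that is not as in (a) or
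(b), and let $\G$ be a component of its complement. By
Proposition~\ref{prop:tri}, the continuous function $s_2/s_1$ takes only the
values $0$ and $1$ on $\G$. Hence the optimal perturbations of the inputs in
$\G$ are either all of rank one or all scalar. By Lemma~\ref{lem:component} we
may replace $\E$ by $\Mn\setminus\G$. By item 2 of Lemma~\ref{lem:basic}, the
same alternative then holds for the nonzero elements of all the cones $\N_X$.

In the first case, $\G$ is a spectral cell by Proposition~\ref{prop:converse}.
In the second case, consider the squared Frobenius distance to $\E$. It is
locally Lipschitz, and almost everywhere its gradient is the scalar matrix
$2(A-X)$, where $X$ is the projection of $A$. So it is constant along traceless
directions, and $\G$ is a trace cell.
\end{proof}

\section{Consequences for specific problems}\label{sec:appl}

\subsection{Eigenvalues in a region}

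For the distance to instability and for Wilkinson's distance, the spectral and
Frobenius norms give the same number. We can now say exactly when this happens.

\begin{corollary}\label{cor:rankone}
Let $\E$ be an invariant set. The spectral and Frobenius distances to $\E$ agree
for every input if and only if every component of $\Mn\setminus\E$ is a spectral
cell. In that case, the distance is given by the pseudospectral formula of
Proposition~\ref{prop:cell}.
\end{corollary}
\begin{proof}
If the distances agree, every projection $X$ of every $A$ satisfies
$\|A-X\|_F\leq\|A-X\|_2$, so $A-X$ has rank at most one. Now apply
Lemma~\ref{lem:component} and Proposition~\ref{prop:converse} to each component.
The rest is Proposition~\ref{prop:cell}.
\end{proof}

Next we consider the problems that lie between moving one eigenvalue into a
region and moving all of them there.

\begin{corollary}\label{cor:count}
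Let $\Omega\subsetneq\C$ be nonempty and closed, and let $1\leq k\leq n$. The
set of matrices with at least $k$ eigenvalues in $\Omega$ has the weak UUM
property if and only if $k=1$. For $k\geq2$, the inputs without a universal
minimizer form a nonempty open set.
\end{corollary}
\begin{proof}
For $k=1$ we are in case (c) of Theorem~\ref{thm:main}. Let $k\geq2$. The set
contains a Jordan block of size $n$, so it is not as in (a) or (b). Fix
$\zeta\notin\Omega$. The matrices $\diagm(z,\zeta,\dots,\zeta)$ with $z\in\C$
lie in a single component $\G$ of the complement. Their traces fill $\C$, their
eigenvalues fill $\C$, and one of them is $\zeta I$. The only cell that contains
them all is $\Mn$, so $\G$ is not a cell. Finally, a limit of universal
minimizers is a universal minimizer, so the inputs that have one form a closed
set.
\end{proof}

With $k=n$, this covers the nearest stable matrix problem for every choice of a
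proper stability region.

\subsection{Varieties and stratifications}

When the target set is an irreducible complex variety, universality fails almost
everywhere if it fails at all.

\begin{theorem}\label{thm:variety}
Let $\E\subsetneq\Mn$ be an irreducible complex algebraic variety that is
invariant under similarity. Suppose that $\E$ is one of
\[
\lambda I+\mathcal{R}_{\leq r}\ \ (0\leq r\leq n-1),\qquad
\{X:\tr X=c\},\qquad\Dbar,\qquad\C I\ \ (\text{only for }n=2).
\]
Then every input has a universal minimizer. In all other cases, the inputs that
have a universal minimizer form a set of Lebesgue measure zero.
\end{theorem}
\begin{proof}
The listed varieties are covered by Theorem~\ref{thm:main}. Conversely, assume
that the inputs with a universal minimizer form a set of positive measure.

\emph{Step 1: singular points are negligible.} This step is known; compare
\citet{QML20}. The tangent cone of $\E$ at any point $X$ is a complex algebraic
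cone of dimension $\dim\E$ \citep[Section~8]{Chirka89}. By \eqref{eq:prox},
$\tr(MT)=0$ for every $T$ in this cone and every $M\in\N_X$. So $\N_X$ lies in a
complex subspace of dimension at most $\codim\E$. The semialgebraic set of pairs
$(X,M)$ with $X$ a singular point of $\E$ and $M\in\N_X$ therefore has real
dimension less than $2n^2$. Hence almost every input has all its projections at
smooth points.

\emph{Step 2: smooth points are cubic.} The pairs $(X,M)$ with $X$ a smooth
point and $M\in\N_X$ form a connected complex manifold $\mathcal{T}$ of
dimension $n^2$. The smooth map $(X,M)\mapsto X+M^*$ sends null sets of
$\mathcal{T}$ to null sets. By Step 1 and \eqref{eq:cubic}, the real-analytic
condition $MM^*M\in\N_X$ holds on a subset of $\mathcal{T}$ of positive measure.
So it holds on all of $\mathcal{T}$, and every smooth point is cubic.

\emph{Step 3: the possible varieties.} By Lemma~\ref{lem:structure}, at each
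point of $\mathcal{T}$ either $M$ is scalar, or $XM$ and $M$ are linearly
dependent. Both conditions are analytic, so one of them holds everywhere. If $M$
is always scalar, then $\E$ is a hypersurface on which the trace is constant,
and $\E=\{X:\tr X=c\}$.

Otherwise, let $k$ be the largest rank of $M$ on $\mathcal{T}$. It is attained
on a dense connected open subset $\mathcal{T}'$. There we have
$XM=MX=\lambda M$ for a holomorphic function $\lambda$. Three cases remain.
\begin{itemize}
\item \emph{$\lambda$ is constant.} Then $(X-\lambda I)M=M(X-\lambda I)=0$ on
all of $\mathcal{T}$. Let $r$ be the largest rank of $X-\lambda I$ on $\E$. At a
smooth point where it is attained,
$\codim\E=\dim\N_X\leq(n-r)^2=\codim\mathcal{R}_{\leq r}$. Since
$\mathcal{R}_{\leq r}$ is irreducible, $\E=\lambda I+\mathcal{R}_{\leq r}$.

\item \emph{$\lambda$ is not constant and $k=n$.} Then $X=\lambda I$ on
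$\mathcal{T}'$, so $\E=\C I$ and $\N_X=\mathfrak{sl}_n$. For $n\geq3$, the
matrix $M=\diagm(2,-1,-1,0,\dots,0)$ violates Step 2. Hence $n=2$.

\item \emph{$\lambda$ is not constant and $k<n$.} On $\mathcal{T}'$ we have
$MZM\in\N_X$ for all $Z$. This follows from Lemma~\ref{lem:structure} if
$k\geq2$, and from $MZM\in\C M$ if $k=1$. Hence $M\dot XM=0$ for all
$\dot X\in T_X\E$. Differentiating $(X-\lambda I)M=0$ along $\mathcal{T}'$ and
multiplying by $M$ on the left gives
\[
\dot\lambda M^2=M\dot XM=0 .
\]
So $M^2=0$ on an open subset of $\mathcal{T}$, and hence everywhere.
Lemma~\ref{lem:count} now forces $k=1$. Thus $M=vu^*$ on $\mathcal{T}'$, where
$u$ and $v$ are orthogonal left and right eigenvectors for $\lambda$. This is
impossible for a simple eigenvalue, so $\E\subseteq\Dbar$.

Let $g$ be the least value of $g(X)$ on $\E$. It is attained on a relatively
open set, and so at a smooth point. By \eqref{eq:derog} and
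Lemma~\ref{lem:rankonecone}, $g^2-1\leq\codim\E\leq g$. Hence $g=1$ and $\E$ is
a hypersurface. Since $\Dbar$ is irreducible, $\E=\Dbar$.\qedhere
\end{itemize}
\end{proof}

\begin{example}
The closure of a similarity orbit is irreducible and has a constant spectrum.
Unless it is a single scalar matrix, it is not in the list of
Theorem~\ref{thm:variety}. In particular, almost no input has a universal
nearest nilpotent matrix.

The closure of a bundle, in which the Jordan structure is fixed but the
eigenvalues are not, is irreducible and invariant under scalar shifts. So for
$n\geq3$ the only proper bundle closure in the list is $\Dbar$. Universality is
thus lost for almost every input when Wilkinson's double eigenvalue is replaced
by a triple eigenvalue, or by an eigenvalue of geometric multiplicity at least
two.
\end{example}

\begin{example}
\citet{Malyshev99} expresses Wilkinson's distance by first prescribing the
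multiple eigenvalue $\lambda$ and then minimizing over $\lambda$. The matrices
that have $\lambda$ as a multiple eigenvalue form an irreducible variety of
codimension two, which is not in the list. Hence, for each fixed $\lambda$, the
inner problem has a universal minimizer for almost no input, although the outer
problem has one for every input.
\end{example}

\section{Conclusions}\label{sec:conc}

We have determined the similarity-invariant nearness problems that can be solved
in all unitarily invariant norms at once. Apart from one exception for
$2\times2$ matrices, each of them is solved by truncating the SVD of a shifted
input, by adding a multiple of the identity, or by a rank-one perturbation whose
size is read off the pseudospectra.

The proofs use the complex field in an essential way, through phases in
Section~\ref{sec:higher} and through the topology of the plane in
Section~\ref{sec:one}. They do not cover real perturbations of real matrices,
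nor pencils under strict equivalence. Both settings seem worth a separate study.

\section*{AI Statement}

This article, including its proofs, was written by an AI system (Claude).

\end{document}
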